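# The quadratic cost of sound hypotheses for navigating in non-stationary CMPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to navigate in a controlled Markov process (CMP) that changes $F$ times. Gajane, Ortner, Auer and Szepesvári (2019) state a bound of order $F^2$ on the exploration steps and leave lower bounds open. The square comes from a building phase whose output is meant to be correct for at least one of the CMPs it has met. We call a learner *sound* if all its hypotheses were correct at some time. We prove that every sound learner needs $\Omega(F^2L/\epsilon)$ exploration steps, even if it knows $F$ and only three states are reachable at any time. If the changes may react to the learner's past, the bound rises to $\tilde\Omega(F^2SAL/\epsilon^2)$. Up to logarithms, a sound meta-algorithm matches the first bound in $F$. For bounded branching and small $\epsilon$, it matches the second in all parameters. Without a known bound on $F$, no building phase can give the guarantee.

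## 1 Introduction

An agent that maps a changing environment can be wrong in two ways. Its map can be out of date, which is unavoidable just after a change. Its map can also combine observations from different times into a description that was never true. In this article we determine what it costs to exclude the second kind of error.

We work with the autonomous exploration problem of Lim and Auer (2012). A learner with $A$ actions has to find the states that are incrementally reachable in $L$ steps, together with policies that reach them in $(1+\epsilon)L$ steps. For a stationary CMP with $S$ such states, the original upper bound was improved by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023). Cai et al. also proved a lower bound of $\Omega(SAL/\epsilon^2)$.

Gajane et al. (2019) let the CMP change $F$ times. Their meta-algorithm MNM alternates between building a hypothesis and checking it. Their bound on its exploration steps is of order $(FN)^2$, where $N$ is the cost of the stationary problem. The square enters through their Lemma 3, which says that a building phase ends within about $(FN)^2$ steps with a hypothesis that is correct for one of the CMPs in force during the phase.

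We show how far this guarantee can be improved. The exponent of $F$ cannot be lowered. The exponent of $N$ can be lowered from two to one. The learner must also be given a bound on $F$, so the lemma does not hold as stated, for MNM or for any other algorithm. To our knowledge, no lower bound that grows with the number of changes has been published for this setting.

Lower bounds for other non-stationary problems usually add up the costs of the stationary periods (e.g., Chen and Luo, 2022; Gafni et al., 2026). Here the cost of a single period grows with the number of changes allowed. Our argument alters one of many blocks of time, as in Garivier and Moulines (2011). Soundness resembles the atomic snapshots of Afek et al. (1993), but there the writers help the reader and there is no noise. Our main tool is an exact simulation of a fair coin by biased coins. It uses an idea of Rásonyi et al. (2009), who hide a drift by keeping its posterior mean at zero. Their drift varies continuously, and the new difficulty is to switch coins only rarely.

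## 2 Problem Setting

The state space is countably infinite and contains a starting state $s_0$. One of the $A$ actions is RESET, which always leads to $s_0$. Step $t$ is governed by an unknown transition kernel $P_t$. As in Gajane et al. (2019), the first step counts as a change. The number of changes $F$ is thus the number of maximal *stretches* on which $P_t$ is constant.

For a fixed kernel $P$ and a possibly non-stationary policy $\pi$, the navigation time $\tau(s|\pi)$ is the expected number of steps that $\pi$ takes from $s_0$ to $s$. The set $\mathcal S^\to_L$ is obtained from $\{s_0\}$ by repeatedly adding any state $s$ that has $\tau(s|\pi)\le L$ for a policy which plays RESET outside the current set.

**Definition 1 (Exploration steps; Gajane et al., 2019).** A *hypothesis* is a set of states $\mathcal K$ with a policy $\pi_s$ for each $s\in\mathcal K$. It is *correct for* $P$ if, under $P$,

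- $\mathcal K\supseteq\mathcal S^\to_L$, and
- $\tau(s|\pi_s)\le(1+\epsilon)L$ for all $s\in\mathcal K$.

At each step the learner holds one hypothesis or none. Step $t$ is an *exploration step* unless the learner holds a hypothesis that is correct for $P_t$.

An environment is *oblivious* if the sequence $(P_t)$ is fixed in advance. It is *adaptive* if $P_t$ may depend on private randomness and on the trajectory before the action at step $t$. In either model, $\mathcal E(S,M)$ denotes the class of environments that make at most $M$ changes and use only kernels with $|\mathcal S^\to_{(1+\epsilon)L}|\le S$. We distinguish the bound $M$ from the actual number $F\le M$.

**Definition 2 (Soundness).** A hypothesis held at step $t$ is *spurious* if it is correct for none of $P_1,\dots,P_t$. A learner is *$\delta$-sound* on a class if, in every environment of the class, the probability that it ever holds a spurious hypothesis is at most $\delta$. It is *initially $\delta$-sound* if this is required only of its first hypothesis.

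An initially sound learner is what a building phase is supposed to be. In particular, Lemma 3 of Gajane et al. (2019) asserts that MNM is initially sound for all $M$ at once.

**The stationary subroutine.** Let $L\ge1$, $\epsilon\in(0,1]$ and $L_j=(1+j\epsilon/4)L$. Our upper bound uses a subroutine $\mathrm{SUB}(L_j,\delta')$ for $j\in\{0,1,2\}$. In a stationary CMP with $|\mathcal S^\to_{(1+\epsilon)L}|\le S$, with probability at least $1-\delta'$, it must

- stop within $N(\delta')$ steps, where $N$ is non-increasing,
- return a set $\mathcal K$ with $\mathcal S^\to_{L_j}\subseteq\mathcal K\subseteq\mathcal S^\to_{L_{j+1}}$, and
- return policies with $\tau(s|\pi_s)\le L_{j+1}$ for all $s\in\mathcal K$.

**Theorem 1 (Chen et al., 2023).** *For countable state spaces there is such a subroutine, which is not given $S$, with*
$$N(\delta')=\tilde O\big(\Gamma SAL/\epsilon^2+\mathrm{poly}(S,A,L)/\epsilon\big).$$
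*Here $\Gamma\le S$ bounds the number of successors of a state-action pair within $\mathcal S^\to_{(1+\epsilon)L}$, and $\tilde O$ hides powers of $\log(SAL/\epsilon\delta')$.*

## 3 Lower bounds and a matching meta-algorithm

Our main result is the following.

**Theorem 2.** *Let $\epsilon\le1/4$, $\delta\le1/10$ and $M\ge1500$. Consider either*

- *oblivious environments, with $S\ge3$, $A\ge3$, $L\ge2$ and $\Lambda=\dfrac{L}{2\epsilon}$, or*
- *adaptive environments, with $S\ge6$, $A\ge4$, $L\ge4\log_2S$ and $\Lambda=\dfrac{2^{-22}\,SAL}{\epsilon^2\log_2^2(1/\epsilon)}$.*

*Then the following holds, even for learners that know all the parameters.*

*(a) For every $1\le F\le M$ there is an environment in $\mathcal E(S,F)$ in which every learner that is $\delta$-sound on $\mathcal E(S,M)$ has, with probability at least $1/2$, at least*
$$FM\Lambda/68$$
*exploration steps among its first $F\lceil M\Lambda\rceil$ steps.*

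*(b) There is an environment in $\mathcal E(S,M)$ in which every learner that is initially $\delta$-sound on $\mathcal E(S,M)$ spends, with probability at least $1/2$, at least*
$$M\min\{M,1/\delta\}\,\Lambda/340$$
*steps before holding any hypothesis.*

*The kernels used in the proof have at most three successors per state-action pair.*

Part (a) with $F=M$ gives the quadratic bound. Part (b) with $\delta=1/M$ rules out a building phase of length $M^{2-\alpha}\,\mathrm{polylog}(M/\delta)$ for any $\alpha>0$. If no bound $M$ is given, the task is impossible.

**Theorem 3.** *Let $A\ge3$, $L\ge2$ and $\epsilon\le1/4$. Suppose a learner is initially $\delta$-sound on the oblivious class $\mathcal E(3,M)$ for every $M$. Then there is a stationary CMP with three reachable states in which it ever holds a hypothesis with probability at most $2\delta$.*

Lemma 3 of Gajane et al. (2019) has failure probability below $1/3$ and also promises termination, so it contradicts Theorem 3. Its proof finds a copy of the subroutine that sees only one CMP. It does not exclude that another copy, which has seen several, terminates first.

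The meta-algorithm in Figure 1 keeps the building and checking phases of MNM, but withholds a hypothesis until it has passed $M$ checks. It is given $M$, but not $F$, $S$ or a time horizon.

For a *cutoff* $c\ge0$, let $\pi_s^{[c]}$ be the policy that follows $\pi_s$ for $c$ steps, plays RESET, and starts afresh until it reaches $s$. Put
$$\bar c=\lceil3L\ln(12L/\epsilon)\rceil,\qquad \nu(x,\delta')=\Big\lceil128\Big(\frac{\bar c}{\epsilon L}\Big)^2\ln\frac{6x(\bar c+1)}{\delta'}\Big\rceil .$$

> **Figure 1: A sound meta-algorithm.**
>
> A *run* is one execution of Build or Check. The $k$-th run uses $\delta_k=\delta/(4k^2)$. Each call of SUB and each episode is preceded by RESET. A run that has not finished after $b$ steps is aborted, has no effect, and is repeated as a new run. Initially $b=1$, and $b$ is doubled once $M$ runs have been aborted at its current value.
>
> In each round:
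>
> **Building phase (Build).** Obtain $\mathcal K$ and $(\pi_s)$ from $\mathrm{SUB}(L_1,\delta_k/3)$. Set $C_s=\{0,\dots,\bar c\}$ for all $s\in\mathcal K$. These data form the *candidate*.
>
> **Checking phase.** Repeat the following Check until it fails, then start a new round.
>
> 1. Obtain $\mathcal K'$ from $\mathrm{SUB}(L_0,\delta_k/3)$ and $\mathcal K''$ from $\mathrm{SUB}(L_2,\delta_k/3)$. Fail unless $\mathcal K'\subseteq\mathcal K\subseteq\mathcal K''$.
> 2. For each $s\in\mathcal K$, execute $\nu(|\mathcal K|,\delta_k)$ episodes of $\pi_s$, each of length $\bar c$. Let $\theta$ denote the hitting time of $s$. Remove from $C_s$ every $c$ for which the average of $\min(\theta,c+1)-L_4\mathbf 1\{\theta\le c\}$ exceeds $-\epsilon L/8$. Fail if some $C_s$ is empty.
>
> After the $M$-th passed check of the round, and after every later one, announce $\mathcal K$ with the policies $\pi_s^{[\min C_s]}$. Hold this hypothesis until the next announcement.

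Let
$$W_k=2+2N(\delta_k/3)+S(\bar c+1)\,\nu(S,\delta_k)=2N(\delta_k/3)+\tilde O(SL/\epsilon^2).$$

**Theorem 4.** *Consider the adaptive class $\mathcal E(S,M)$.*

*(a) The algorithm of Figure 1 is $\delta$-sound. With probability at least $1-\delta$, for every $T$, at most $12FMW_T$ of its first $T$ steps are exploration steps.*

*(b) Let $T>12M\min\{M,1/\delta\}W_T$. There is a learner that, with probability at least $1-\delta$, announces its first hypothesis within $12M\min\{M,1/\delta\}W_T$ steps, and this hypothesis is not spurious.*

With the subroutine of Theorem 1, $W_T$ is polylogarithmic in $T/\delta$. So in both models Theorem 2 is tight in $F$, $M$ and $\delta$, up to logarithms. For adaptive changes, bounded $\Gamma$ and $\epsilon\le1/\mathrm{poly}(S,A,L)$, it is tight in all parameters: sound learning costs
$$\tilde\Theta\big(FM\cdot SAL/\epsilon^2\big)$$
exploration steps.

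**Ideas behind the construction**

- By switching among kernels that all invalidate the hypotheses correct for $P$, an environment can imitate $P$. Each change buys about $\Lambda$ steps of imitation.
- A stationary period of length about $M\Lambda$ could therefore be an imitation, and a sound learner cannot report what it has learned in it.
- A true stationary period costs only one change. The environment can present $F$ of them, and the learner must distrust each one, because any one of them could be the imitation.

## 4 Analysis and Proof of Theorems 2–4

We first reduce Theorem 2 to the construction of an imitation, which we call a disguise. We then give an oblivious disguise, which also yields Theorem 3. Next we simulate a fair coin with biased coins and turn the simulation into an adaptive disguise. Finally, we analyze the meta-algorithm.

### 4.1 Bounding the exploration steps given a disguise

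**Definition 3 (Disguise).** A kernel $P$ has a *$\Lambda$-disguise* if, for every integer $h\ge1$, there is a randomized rule for choosing the kernels of $\ell=\lceil h\Lambda\rceil$ consecutive steps such that:

1. every chosen kernel has $|\mathcal S^\to_{(1+\epsilon)L}|\le S$, and no hypothesis is correct both for it and for $P$;
2. the chosen sequence has at most $8h$ stretches;
3. for every learner, initial state and set $E$ of $\ell$-step trajectories,
$$\mathbb P_{\rm rule}(E)\ge\tfrac12\big(\mathbb P_P(E)-e^{-h/8}\big).$$

The disguise is *oblivious* if the rule ignores the trajectory.

**Lemma 1.** *Let $P^1,P^2,\dots$ be kernels with $|\mathcal S^\to_{(1+\epsilon)L}|\le S$ such that no hypothesis is correct for two of them. Suppose each has a $\Lambda$-disguise. Then, for $\delta\le1/10$ and $M\ge1500$, conclusions (a) and (b) of Theorem 2 hold in the adaptive model. If the disguises are oblivious, they hold in the oblivious model.*

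*Proof.* Put $h=\lfloor M/16\rfloor$, $\ell=\lceil h\Lambda\rceil$ and $\beta=e^{-h/8}$. Since $M\ge1500$, we have $h\ge M/17$ and $\beta\le1/(20M)$.

Let $m\le\lceil M/2\rceil$, and divide the first $m\ell$ steps into $m$ blocks of length $\ell$. Environment $0$ uses $P^i$ in block $i$. For $1\le i\le m$, environment $i$ is the same, except that it uses the disguise of $P^i$ in block $i$. After step $m\ell$, each environment keeps its last kernel. Write $\mathbb P_i$ for the law in environment $i$.

Environment $0$ makes $m$ changes, and the others make at most $m-1+8h\le M$. An oblivious disguise gives a mixture of oblivious environments. So in either model the learner's guarantee applies to every $\mathbb P_i$.

For any event $E$ determined by the learner's random seed and the first $m\ell$ steps,
$$\mathbb P_0(E)\le2\,\mathbb P_i(E)+\beta. \tag{1}$$
To see this, condition on the seed and the trajectory before block $i$, which have the same law in both environments. The environments also agree on the later blocks. Hence the probability of $E$ given the trajectory of block $i$ is the same $[0,1]$-valued function in both. Applying property 3 to the superlevel sets of this function and integrating gives (1).

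In environment $i$, every hypothesis that is correct for $P^i$ is spurious, whenever it is held.

**Part (a).** Take $m=\lceil F/2\rceil$. Let $E_i$ be the event that a hypothesis correct for $P^i$ is held at some step $t\le m\ell$. Soundness gives $\mathbb P_i(E_i)\le\delta$, so $\mathbb P_0(E_i)\le2\delta+\beta\le1/4$. By Markov's inequality, with $\mathbb P_0$-probability at least $1/2$, fewer than $m/2$ of the $E_i$ occur. If $E_i$ does not occur, every step of block $i$ is an exploration step. This gives at least $m\ell/2\ge FM\Lambda/68$ exploration steps.

**Part (b).** Take $m=\min\{\lceil M/2\rceil,\lfloor1/(10\delta)\rfloor\}$, which is at least $\min\{M,1/\delta\}/20$. Let $E_i$ be the event that the first hypothesis is held by step $m\ell$ and is correct for $P^i$. Again $\mathbb P_0(E_i)\le2\delta+\beta$. In environment $0$, a first hypothesis held by step $m\ell$ is spurious unless some $E_i$ occurs. So the probability of holding any hypothesis by then is at most
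$$\delta+m(2\delta+\beta)\le\tfrac1{10}+\tfrac15+\tfrac1{20}<\tfrac12 .$$
Finally, $m\ell\ge M\min\{M,1/\delta\}\Lambda/340$. ∎

### 4.2 Disguising a CMP with oblivious changes

Fix distinct states $y,z_1,z_2,\dots$ other than $s_0$, and two actions $a_1,a_2$ other than RESET. Let $\eta=2\epsilon/L$. Define three kernels by the table below, with all remaining probability, at every state-action pair, going to $s_0$.

| kernel | $(s_0,a_1)\to z_i$ | $(s_0,a_2)\to y$ |
|---|---|---|
| $P^i$ | $1/L$ | $1/2$ |
| $Q^i$ | $(1/L-\eta)/(1-\eta)$ | $1/(2-2\eta)$ |
| $R^i$ | $1$ | $0$ |

Thus $P^i=(1-\eta)Q^i+\eta R^i$ is a contaminated version of $Q^i$ in the sense of Huber (1964).

**Lemma 2.** *Let $S,A\ge3$, $L\ge2$ and $\epsilon\le1/4$. No hypothesis is correct for two of the $P^i$, and each $P^i$ has an oblivious $L/(2\epsilon)$-disguise.*

*Proof.* At most three states are reachable under each kernel. A hypothesis that is correct for $P^i$ contains $y$ and $z_i$. It is incorrect for $R^i$, where $y$ is unreachable, and for $P^j$ with $j\ne i$, where $z_i$ is unreachable. It is also incorrect for $Q^i$, where the navigation time to $z_i$ is at least
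$$\frac{1-\eta}{1/L-\eta}=\frac{L-2\epsilon}{1-2\epsilon}\ge\frac{1-\epsilon}{1-2\epsilon}\,L>(1+\epsilon)L .$$

At each of $\ell=\lceil h/\eta\rceil$ steps, independently, choose $R^i$ with probability $\eta$ and $Q^i$ otherwise. For every learner, the trajectory then has exactly the same law as under $P^i$.

Let $X$ be the number of steps that use $R^i$. There are at most $2X+1$ stretches, so having more than $8h$ requires $X\ge4h$. Since $\eta\ell\le h+1$,
$$\mathbb P(X\ge4h)\le16^{-h}\,\mathbb E\,2^X\le16^{-h}e^{h+1}\le e^{-h/8}.$$
Keep the kernel fixed once the $8h$-th stretch has begun. This ensures property 2 and alters the probability of any event by at most $e^{-h/8}$, which gives property 3. ∎

*Proof of Theorem 3.* Let $E$ be the event that the first hypothesis is held by step $\ell$ and is correct for $P^1$. Choose between $Q^1$ and $R^1$ independently as above for $\ell$ steps, with no limit on the stretches, and keep the last kernel afterwards. This is a mixture of environments in $\mathcal E(3,\ell)$, in which $E$ implies a spurious first hypothesis. As $E$ has the same probability under the stationary kernel $P^1$, we get $\mathbb P_{P^1}(E)\le\delta$.

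Letting $\ell\to\infty$, a correct first hypothesis has probability at most $\delta$ under $P^1$. An incorrect one is spurious, so it also has probability at most $\delta$. ∎

### 4.3 Simulating a fair coin with biased coins

A coin of bias $\mu\in[-1,1]$ shows $x\in\{-1,1\}$ with probability $(1+\mu x)/2$. The mixing argument above would hide a bias $\gamma$ with about $\gamma$ switches per toss. We now reduce this rate to nearly $\gamma^2$. The construction uses biases $\gamma,2\gamma,4\gamma,\dots$ with rapidly decreasing weights. Each level absorbs the imbalance that the observations create in the levels below it.

**Lemma 3.** *Let $\gamma=2^{-J}$ for an integer $J\ge1$. There is a randomized rule that chooses the bias $\mu_k$ of toss $k$ from the earlier biases and outcomes, such that:*

1. *$|\mu_k|\ge\gamma$ for all $k$;*
2. *the outcomes $X_1,X_2,\dots$ are independent and fair;*
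3. *for every bounded stopping time $\kappa$ of $(X_k)$,*
$$\mathbb E\,\#\{k\le\kappa:\mu_{k+1}\ne\mu_k\}\le750\,J^2\gamma^2\,\mathbb E\kappa .$$

*Proof.* For $0\le j\le J$, let $\gamma_j=2^j\gamma$, and say that the biases $\pm\gamma_j$ form *level* $j$. Put $u_0=1$, $u_{J+1}=0$, and $u_j=4^{-j}/J$ for $1\le j\le J$. Then $u_{j+1}\le u_j/4$ for all $j\le J$, and $u_j\gamma_j^2=\gamma^2/J$ for $1\le j\le J$.

For a probability distribution $w$ on these biases, define
$$U_j=\sum_{|\mu|\ge\gamma_j}w(\mu),\qquad B_j=\sum_{|\mu|<\gamma_j}\mu\,w(\mu),\qquad \Psi_j=\Big(\frac{U_j-u_j}{u_j}\Big)^2+\Big(\frac{B_j}{\gamma_ju_j}\Big)^2 .$$
The value $\Psi_j$ depends only on the weights below level $j$, and $\Psi_0=0$. Call $w$ *balanced* if it has mean zero and $\Psi_j\le1/16$ for all $j\le J$.

**Repairs.** If $\Psi_j\le1/16$, the *repair at level $j$* is defined as follows.

- The weights below level $j$ are kept.
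- The biases $\pm\gamma_j$ get the weights $\frac12(U_j-u_{j+1}\mp B_j/\gamma_j)$.
- For each $i>j$, the biases $\pm\gamma_i$ both get the weight $\frac12(u_i-u_{i+1})$.

These weights are nonnegative, because $U_j-u_{j+1}\ge u_j/2$ and $|B_j|/\gamma_j\le u_j/4$. They sum to one and have mean zero. The repair preserves $U_j$, preserves $\Psi_i$ for $i\le j$, and sets $\Psi_i=0$ for $i>j$.

**The rule.** We maintain a balanced distribution $w_k$, determined by $X_1,\dots,X_{k-1}$, which is the conditional law of $\mu_k$ given these outcomes. Let $w_1$ be the result of a repair at level $0$, and draw $\mu_1$ from it.

Since $w_k$ has mean zero, $X_k$ is fair given the earlier outcomes. After $X_k$ is observed, the conditional law of $\mu_k$ is
$$\tilde w(\mu)=w_k(\mu)(1+\mu X_k).$$
Let $j\le J$ be the largest index such that $\Psi_i(\tilde w)\le1/16$ for all $i\le j$. Let $w_{k+1}$ be the repair of $\tilde w$ at level $j$, which is balanced.

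If $\mu_k$ lies below level $j$, put $\mu_{k+1}=\mu_k$. Otherwise, draw $\mu_{k+1}$ from $w_{k+1}$ conditioned on the levels $j,\dots,J$. Since $\tilde w$ and $w_{k+1}$ agree below level $j$, the conditional law of $\mu_{k+1}$ is $w_{k+1}$. This proves claims 1 and 2. Moreover, given $X_1,\dots,X_k$, the probability of a switch is at most
$$U_j(\tilde w)\le\min\{1,\tfrac54u_j\}. \tag{2}$$

**Counting repairs.** Fix $1\le j\le J$ and let $V_j=\sum_{|\mu|<\gamma_j}\mu^2w_k(\mu)$. As $w_k$ is balanced,
$$V_j\le\gamma^2+\sum_{i=1}^{j-1}\tfrac54u_i\gamma_i^2\le\tfrac94\gamma^2 .$$
Passing from $w_k$ to $\tilde w$ changes $U_j$ by $-B_jX_k$ and $B_j$ by $V_jX_k$. Since $X_k$ is fair, the conditional expected increase of $\Psi_j$ is
$$\frac{B_j^2}{u_j^2}+\frac{V_j^2}{\gamma_j^2u_j^2}\le\frac{\gamma_j^2}{16}+\frac{81}{16}J^2\gamma_j^2\le\frac{82}{16}J^2\gamma_j^2 .$$

The quantity $\Psi_j$ starts at zero and is nonnegative, and no repair increases it. A repair at level $j-1$ after a toss occurs only if $\Psi_j(\tilde w)>1/16$, and it resets $\Psi_j$ to zero. The event $\{k\le\kappa\}$ is determined before toss $k$, so we may sum the expected increases up to $\kappa$. Hence the expected number of tosses $k\le\kappa$ followed by a repair at level $j-1$ is at most $82J^2\gamma_j^2\,\mathbb E\kappa$.

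**Counting switches.** We multiply these counts by (2). In units of $\mathbb E\kappa$, the expected number of switches is at most

- $82J^2\gamma_1^2=328J^2\gamma^2$ for the repairs at level $0$,
- $\frac54u_j\cdot82J^2\gamma_{j+1}^2=410J\gamma^2$ for each level $1\le j<J$, and
- $\frac54u_J=\frac54\gamma^2/J$ for level $J$, since there is only one repair per toss.

The total is at most $738J^2\gamma^2$. ∎

### 4.4 Disguising a CMP with adaptive changes

Assume the conditions of the adaptive case of Theorem 2. As in the stationary lower bound of Cai et al. (2022), we place many equivalent actions at the leaves of a tree.

Let $d\ge1$ be the largest integer with $2^{d+1}+2\le S$. Take a complete binary tree of depth $d$ with root $s_0$, and further states $g_+,g_-,z_1,z_2,\dots$. An *arm* is a leaf together with an action other than RESET. The number of arms is $n=2^d(A-1)\ge SA/8$. Define $q$ by
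$$2d+1+2/q=(1+2\epsilon)L .$$
Since $d+1\le L/4$, we have $0<q\le4/L<1$.

The kernel $P^i$ is now defined as follows.

- At each inner node, two actions lead deterministically to the two children.
- At the root, a third action leads to $z_i$.
- An arm stays at its leaf with probability $1-q$. Otherwise it makes a *toss*, which leads to $g_+$ or $g_-$ with equal probability.
- All other state-action pairs lead to $s_0$.

For an arm $e$, the kernel $Q^i_{e,\mu}$ is the same, except that the tosses of $e$ have bias $\mu$. At most $S$ states are reachable under each of these kernels.

**Lemma 4.** *A hypothesis that is correct for $P^i$ is incorrect for $P^j$ if $j\ne i$, and for $Q^i_{e,\mu}$ if $|\mu|\ge2\epsilon$.*

*Proof.* The hypothesis contains $z_i$, which is unreachable under $P^j$.

Under $P^i$, obtaining a toss from $s_0$ takes at least $d+1/q$ steps in expectation. A toss with the wrong outcome costs one further step, which leads to $s_0$. So the optimal navigation time $\tau^*$ to either of $g_\pm$ satisfies $\tau^*\ge d+1/q+(1+\tau^*)/2$, that is, $\tau^*\ge(1+2\epsilon)L$. Hence the hypothesis contains neither $g_+$ nor $g_-$.

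Under $Q^i_{e,\mu}$, consider the policy that walks to $e$, plays it until a toss occurs, and resets if necessary. It reaches the favoured state in expected time
$$\frac{2(d+1/q+1)}{1+|\mu|}-1\le\frac{(1+2\epsilon)L+1}{1+2\epsilon}-1\le L .$$
This policy plays RESET outside the tree, and the tree lies in $\mathcal S^\to_L$. So one of $g_\pm$ belongs to $\mathcal S^\to_L$ and is missing from the hypothesis. ∎

**Lemma 5.** *Each $P^i$ has a $\Lambda$-disguise with $\Lambda=2^{-22}SAL/(\epsilon^2\log_2^2(1/\epsilon))$.*

*Proof.* Let $J=\lfloor\log_2(1/(2\epsilon))\rfloor\ge1$ and $\gamma=2^{-J}$, so that $2\epsilon\le\gamma<4\epsilon$. Put $r=1/(8\Lambda)$.

**An imitation with few changes on average.** Draw an arm $I$ uniformly, and take an independent copy of the process in Lemma 3. While exactly $k-1$ tosses have occurred at $I$, use the kernel $Q^i_{I,\mu_k}$, with $X_k$ as the outcome of the next toss at $I$. This is an adaptive environment, because $\mu_{k+1}$ is computed from past outcomes and private randomness. Its kernels satisfy property 1 by Lemma 4.

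Given $I$, the trajectory has the same law as under $P^i$, because the $X_k$ are independent and fair. In particular, the trajectory is independent of $I$. The expected number of tosses in $t$ steps is at most $qt$. So the number $\kappa$ of tosses at $I$ satisfies $\mathbb E\kappa\le qt/n$.

Once all randomness outside the coin process is fixed, $\kappa$ is a bounded stopping time of $(X_k)$. Let $Y_t$ count the switches of kernel that follow steps $1,\dots,t$. Lemma 3 gives
$$\mathbb EY_t\le750J^2\gamma^2\,\frac{qt}{n}\le\frac{384000\,\epsilon^2\log_2^2(1/\epsilon)}{SAL}\,t\le rt. \tag{3}$$

**Controlling the changes given the trajectory.** An average bound is not enough for property 3, since an event $E$ might consist of the expensive trajectories. Let $Z_t$ be the conditional expectation of $Y_t$ given the first $t$ steps. The learner's action probabilities cancel in Bayes' formula, so $Z_t$ is a function of the trajectory that does not depend on the learner. It is a nonnegative submartingale with $Z_0=0$.

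Given the past trajectory and the action, the next state is distributed according to $P^i$. Every kernel in use gives each transition at most twice its probability under $P^i$. So one observation at most doubles any posterior probability. As $Y_t\le Y_{t-1}+1$, it follows that $Z_t\le2Z_{t-1}+1$.

We now run the imitation in *segments*. A segment ends at the first step with $Z_t\ge1$. The next one restarts the whole construction with fresh randomness. The trajectory still has the same law as under $P^i$, and $Z_t<3$ throughout every segment.

The segment boundaries are determined by the trajectory. Given the trajectory up to the end of a segment, later steps carry no information about its hidden variables. So, given all $\ell=\lceil h\Lambda\rceil$ steps, each segment contributes at most $1+3=4$ stretches in expectation. Let $G$ be the set of trajectories in which at most $h$ segments begin. By Markov's inequality, for every trajectory in $G$,
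$$\mathbb P(\text{at most }8h\text{ stretches}\mid\text{trajectory})\ge\tfrac12. \tag{4}$$

Call a segment *long* if it lasts more than $1/(2r)$ steps. By (3) and Doob's maximal inequality, each segment is long with conditional probability at least $1/2$, given the earlier ones. Outside $G$, the first $h$ segments end within $\ell-1<h/(8r)$ steps, so fewer than $h/4$ of them are long. The Azuma–Hoeffding inequality gives $\mathbb P(G^c)\le e^{-h/8}$.

Finally, keep the kernel fixed once the $8h$-th stretch has begun. This gives property 2 and leaves every outcome with at most $8h$ stretches unchanged. By (4),
$$\mathbb P_{\rm rule}(E)\ge\tfrac12\,\mathbb P_{P^i}(E\cap G)\ge\tfrac12\big(\mathbb P_{P^i}(E)-e^{-h/8}\big).$$
∎

### 4.5 Proof of Theorem 2

For oblivious environments, apply Lemma 1 to the kernels of Section 4.2, using Lemma 2. For adaptive environments, apply it to the kernels of Section 4.4, using Lemmas 4 and 5. ∎

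### 4.6 Analyzing the meta-algorithm

For a candidate and a kernel $P$, let
$$D_s(c)=\mathbb E\big[\min(\theta,c+1)-L_4\mathbf 1\{\theta\le c\}\big],$$
where $\theta$ is the hitting time of $s$ under $\pi_s$. Call the candidate *good* for $P$ if $\mathcal S^\to_{L_1}\subseteq\mathcal K\subseteq\mathcal S^\to_{L_2}$ and every $C_s$ contains a cutoff with $D_s(c)\le-\epsilon L/4$.

**Lemma 6.** *Execute run $k$, without a time limit, under a fixed kernel $P$ with $|\mathcal S^\to_{(1+\epsilon)L}|\le S$. With probability at least $1-\delta_k$, it ends within $W_k$ steps and the following holds.*

1. *A Build returns a good candidate, and its $\mathcal K$ and $(\pi_s)$ are correct for $P$.*
2. *A Check of a good candidate passes and leaves it good.*
3. *If a Check of any candidate passes, then $\mathcal K$ with the policies $\pi_s^{[\min C_s]}$ is correct for $P$.*

The proof is in Appendix I. The cutoffs allow us to evaluate policies whose hitting times have heavy tails.

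*Proof of Theorem 4.* Call a run *clean* if all its steps use the same kernel. At most $M-1$ runs are not clean. Until the kernel changes, a run can be coupled with a run under the kernel of its first step. So, with probability at least $1-\sum_k\delta_k\ge1-\delta/2$,

- every clean completed run satisfies the conclusions of Lemma 6, and
- a clean run $k$ is aborted only if $b<W_k$.

We work on this event. Runs that begin by step $T$ have $k\le T$, and hence $W_k\le W_T$.

**Soundness.** An announcement follows at least $M$ passed checks of the same candidate. One of them was clean, and the announced cutoffs survived it. The proof of Lemma 6 shows that claim 3 holds for every choice of surviving cutoffs. So the hypothesis is correct for the kernel of that check.

**Aborted runs.** The limit $b$ is doubled only after $M$ aborted runs, one of which is clean. Hence $b<2W_T$ up to step $T$. Summing over the values of $b$, the aborted runs take fewer than $4MW_T$ steps.

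**Exploration steps in one stretch.** Consider the completed runs that lie inside a stretch with kernel $P$. An older candidate is either announced or discarded within $M$ of these runs. If it is discarded, the next Build returns a good candidate, which is announced after $M$ more runs. So one of the first $2M+1$ such runs ends in an announcement, if the stretch lasts that long.

This announcement, and every later one in the stretch, directly follows a passed check under $P$. It is therefore correct for $P$. Counting also the run in progress when the stretch begins, its exploration steps lie in aborted runs or in at most $2M+2$ other runs. Summing over the stretches gives at most
$$F(2M+2)\cdot2W_T+4MW_T\le12FMW_T$$
exploration steps, which proves (a).

**The first hypothesis.** If $M\le1/\delta$, part (b) follows from (a), because every step before the first announcement is an exploration step.

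Otherwise, use the following learner. For $b=1,2,4,\dots$, execute $\lceil2M/\delta\rceil$ runs of Build with limit $b$. Only then select one of them uniformly at random. If it was completed, announce its output and stop.

There are fewer than $M$ unclean runs over all values of $b$. So the probability of ever selecting one is at most $\delta/2$. If none is selected and the event above holds, the output is not spurious. It is then announced no later than the first $b\ge W_T$, after at most $\lceil2M/\delta\rceil\cdot4W_T\le12MW_T/\delta<T$ steps. ∎

## 5 Concluding remarks

We have shown that the square in the bound of Gajane et al. (2019) cannot be removed by a better schedule for the building phase. It is forced by the requirement that the output was correct at some time. The environment in which a sound learner pays this cost is simple: it has equally spaced changes that are easy to notice. The cost comes from the other environments that the learner cannot rule out.

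The lower bounds concern sound and initially sound learners only, and do not apply to learners that may hold spurious hypotheses. For oblivious changes, our bounds agree in $F$, $M$ and $\delta$, but differ by a factor of about $SA/\epsilon$ even for bounded branching and small $\epsilon$. Closing this gap remains open. Our construction also uses a fresh state $z_i$ for each block, and the cost for a fixed finite state space and very large $M$ may be different.

## Appendix I: Proof of Lemma 6

We use two facts about restarting at a fixed cutoff, a device studied by Luby et al. (1993).

**Fact 1.** *If $D_s(c)\le0$, then $\tau(s|\pi_s^{[c]})\le L_4=(1+\epsilon)L$.*

One attempt, including the RESET after a failure, takes $\min(\theta,c+1)$ steps. It succeeds with probability $\mathbb P(\theta\le c)$, which is positive when $D_s(c)\le0$. So the navigation time is $\mathbb E\min(\theta,c+1)/\mathbb P(\theta\le c)\le L_4$.

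**Fact 2.** *If $\mathbb E\theta\le L_2$, then $D_s(c)\le-\epsilon L/4$ for some $c\le\bar c$.*

Let $\rho_c=\mathbb E\max(\theta-c,0)$, so that $\mathbb P(\theta>c)=\rho_c-\rho_{c+1}$. Then
$$D_s(c)=\mathbb E\theta-\rho_{c+1}-L_4+L_4\,\mathbb P(\theta>c)\le-\frac{\epsilon L}2-\rho_{c+1}+L_4(\rho_c-\rho_{c+1}).$$
If $\rho_{c+1}\ge L_4(\rho_c-\rho_{c+1})$ for some $c<\bar c$, that cutoff works. Otherwise, $\rho_{c+1}\le\rho_cL_4/(L_4+1)$ for all $c<\bar c$. Since $\rho_0\le3L/2$, $L_4\le2L$ and $L_4+1\le3L$,
$$L_4\rho_{\bar c}\le3L^2e^{-\bar c/(3L)}\le\epsilon L/4,$$
and the cutoff $\bar c$ works.

**Build.** Claim 1 and the time bound follow from the guarantee of SUB and Fact 2.

**Check.** With probability at least $1-2\delta_k/3$, both calls of SUB succeed, so that
$$\mathcal S^\to_L\subseteq\mathcal K'\subseteq\mathcal S^\to_{L_1},\qquad\mathcal S^\to_{L_2}\subseteq\mathcal K''\subseteq\mathcal S^\to_{L_3}.$$
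A good candidate then passes step 1. Any candidate that passes step 1 has $\mathcal K\supseteq\mathcal S^\to_L$ and $|\mathcal K|\le S$. Hence the run ends within $W_k$ steps.

The variables averaged in step 2 lie in $[-2L,\bar c+1]$, an interval of length at most $2\bar c$. By Hoeffding's inequality, the probability that any of the averages differs from its mean $D_s(c)$ by more than $\epsilon L/8$ is at most
$$2|\mathcal K|(\bar c+1)\exp\Big(-\frac{\nu(|\mathcal K|,\delta_k)\,\epsilon^2L^2}{128\,\bar c^2}\Big)\le\frac{\delta_k}3 .$$
Outside this event, every cutoff with $D_s(c)\le-\epsilon L/4$ survives, which proves claim 2. Every surviving cutoff has $D_s(c)\le0$. By Fact 1, any choice of surviving cutoffs gives a correct hypothesis, which proves claim 3. ∎
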